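# Linear convergence of an interior point method in function space with first order state constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short-step interior point method is analyzed for nonlinear ODE optimal control problems with mixed constraints and pure state constraints of first order. Its barrier acts on a Hölder envelope of the state constraints' slack. Near a regular Kuhn-Tucker point the method converges linearly in function space, with one linear boundary value problem per step. Regularity means bounded multipliers, linear independence, controllability, and a strong second order condition. In addition, the state constraints must be inactive at both end points, and near their contact set the control and the mixed multipliers must be Lipschitz continuous and the mixed constraints strictly complementary. The state constraints need not be strictly complementary, and their contact sets are otherwise arbitrary. Without the envelope, linear convergence is proved under an additional nondegeneracy condition. In a degenerate example, every fixed reduction factor then drives the iterates out of the neighborhood of the path.

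Keywords: interior point methods in function space, optimal control, state constraints

MSC: 49M15, 90C48, 90C51

## 1 Introduction

A convergence rate proved for an interior point method in function space does not refer to any mesh, whereas the finite dimensional bounds degrade with the number of discretized inequalities. What is known about such rates depends on the type of the constraints.

- control and mixed constraints: Weiser [16, Theorem 4.3] proved linear convergence for control constrained ODE problems, with a fixed reduction factor for the barrier parameter $\mu$ and one Newton step per reduction. Linear convergence also holds for elliptic problems with Lavrentiev regularized state constraints [11]. For control constraints, superlinear rates are available under strict complementarity type assumptions [14, 15].

- pure state constraints: They are part of the setting of [16], but are excluded from its convergence theorems. Schiela proved convergence of the barrier path [12] and of a pathfollowing method [13] for PDE problems. Kruse and Ulbrich [8] derived complexity estimates for an infeasible method based on a smoothed constraint. Malisani [9] proved subsequential convergence of stationary points of barrier problems for ODEs, and Azmi and De Marchi [2] studied the complexity of proximal gradient inner iterations. These works cover problems that we do not treat, but to our knowledge none gives a linear rate in the number of Newton steps. SQP methods converge superlinearly [1], but each of their steps is again a state constrained problem.

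Here we extend Weiser's linear convergence result to state constraints of first order. The difficulty is that the slack may have narrow dips, which a pointwise barrier notices too late. We therefore apply a rational barrier, of the kind used in [12, 13], to the largest minorant of the slack with a prescribed $C^{1/2}$ seminorm. The key estimate bounds the state component of the Newton correction in $C^{1/2}$, however large or rough the barrier weights are. It follows that the envelope nearly commutes with the correction and need not be differentiated. Without state constraints, the algorithm is that of [16].

Section 2 states the assumptions. They are imposed at the Kuhn-Tucker point, whereas those of [16] are imposed along the path. They exclude constraints of higher order, contact at the end points, and junctions of mixed constraints on the contact set. Section 3 treats the central path for small $\mu$. Section 4 contains the main result, Theorem 4.3, its extension to larger initial $\mu$ along a regular path, and an example showing why the envelope is used. As in [16], the linear problems are solved exactly and the constants are not explicit.

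**Notation.** We write $[w]=\sup_{t\ne\tau}|w(t)-w(\tau)|/|t-\tau|^{1/2}$ and $\|w\|_{C^{1/2}}=\|w\|_\infty+[w]$. Further, $(\mathcal Iw)(t)=\int_t^1w$ and $w^-=\max(-w,0)$. Products, quotients and inequalities of vectors are componentwise. Throughout, $\epsilon=\sqrt\mu$. The relation $a\lesssim b$ means $a\le\text{const}\,b$, where the constant depends only on the problem and the Kuhn-Tucker point. In particular, it is independent of $\mu$ and of the parameter $K$ and the weights $W$ introduced below.

## 2 Problem Setting

Let $\Omega=[0,1]$ and $x=(u,y)\in L_\infty^{n_u}\times(W^1_\infty)^{n_y}$. The problem is

$$
\min\int_0^1 f(x)\,dt\quad\text{subject to}\quad \dot y=c(x),\quad y(0)=y_0,\quad r(y(1))=0,\quad g(x)\ge0,\quad h(y)\ge0. \tag{1}
$$

All constraints may be vector valued. The second derivatives of $f,c,r,g$ and the third derivatives of $h$ are assumed to be locally Lipschitz continuous.

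We collect the unknowns in $v=(u,y,\lambda,\kappa,\nu,\eta)$, with $\lambda,\nu,\eta\in L_\infty$ and $\kappa\in\mathbb R^{n_r}$. Points always satisfy $y(0)=y_0$, and increments satisfy $y(0)=0$. As in [3, 6], the multiplier $\eta$ is measured through its primitive:

$$
\|v\|=\|u\|_\infty+\|y\|_{W^1_\infty}+\|\lambda\|_\infty+|\kappa|+\|\nu\|_\infty+\|\mathcal I\eta\|_\infty .
$$

With $H=f+\lambda^\top c-\nu^\top g-\eta^\top h$, define

$$
F_0(v)=\begin{bmatrix}H_u\\ \lambda-r'(y(1))^\top\kappa-\mathcal IH_y\\ \dot y-c(x)\\ r(y(1))\end{bmatrix},\qquad
F(v;\mu)=\begin{bmatrix}F_0(v)\\ \psi(g(x),\nu;\mu)\end{bmatrix}. \tag{2}
$$

Values of $F$ are measured in the maximum norm. For $p=\mathcal I\eta$ we have

$$
\mathcal I(h'(y)^\top\eta)=h'(y)^\top p+\mathcal I((h''(y)\dot y)^\top p),
$$

so $F_0'$ is Lipschitz continuous on bounded sets with respect to $\|\cdot\|$.

As in [16], $\psi(a,b;\mu)=a+b-\sqrt{a^2+b^2+2\epsilon^2}$ is the Fischer-Burmeister function. Its derivatives $\partial_a\psi$ and $\partial_b\psi$ lie in $[0,2]$ and have a sum of at least $2-\sqrt2$. Moreover, $|\partial_\epsilon\psi|\le\sqrt2$, and the second derivatives with respect to $(a,b,\epsilon)$ are $\lesssim|(a,b,\epsilon)|^{-1}$.

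Let $v_*$ be a Kuhn-Tucker point with bounded multipliers:

$$
F(v_*;0)=0,\qquad s_*:=h(y_*)\ge0,\qquad \eta_*\ge0,\qquad \eta_*s_*=0 .
$$

At $v_*$ we evaluate $A=c_y$, $B=c_u$, $G=(G^u,G^y)=g'$, $C=h'$, $D=r'$, and

$$
Q(x,\hat x)=\int_0^1\hat x^\top H_{xx}x\,dt+\hat y(1)^\top(\kappa_*^\top r)''y(1).
$$

Subscripts $i,j$ denote rows. Let $X=\{x\in L_2\times W^1_2: y(0)=0\}$. For $\delta>0$ put

$$
\Gamma_i=\{s_{*i}\le\delta\},\qquad \Gamma=\bigcup_i\Gamma_i,\qquad \Sigma_j=\{g_j(x_*)<\delta\},\qquad \Sigma_j^+=\{\nu_{*j}\ge\delta\}.
$$

For the whole paper we assume that there are $\alpha,\delta,R>0$ with the following properties.

**(A1)** There is an open set $U$ with $\Gamma\subset U\subset(0,1)$ on which $u_*$ and $\nu_*$ are Lipschitz continuous and $g(x_*)+\nu_*\ge\delta$.

**(A2)** For all $t\in U$ and almost all other $t$, the rows $G^u_j(t)$ with $t\in\Sigma_j$ and $C_iB(t)$ with $t\in\Gamma_i$ form a matrix of full row rank with singular values at least $\alpha$.

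**(A3)** For every $\xi\in\mathbb R^{n_r}$ there is an $x\in X$ with $\dot y=Ay+Bu$, $Dy(1)=\xi$, $G_jx=0$ on $\Sigma_j$, and $C_iy=0$ on $\Gamma_i$.

**(A4)** Almost everywhere, $H_{uu}+R\sum_{j:\,t\in\Sigma_j^+}(G_j^u)^\top G^u_j\ge\alpha\,\mathrm{Id}$. Every $x\in X$ with $\dot y=Ay+Bu$ and $Dy(1)=0$ satisfies

$$
Q(x,x)+R\sum_j\int_{\Sigma_j^+}(G_jx)^2+R\sum_i\int_0^1\eta_{*i}(C_iy)^2\ge\alpha\|x\|_X^2 .
$$

Condition (A2) makes the state constraints first order. Lipschitz continuous controls and bounded multipliers are the typical regularity in this case [6], and we take them as hypotheses. Conditions of the type (A2)–(A4) are familiar from stability analysis [3, 7]. The last requirement of (A1) concerns only the mixed constraints, and only near $\Gamma$. Nothing is assumed about the number of boundary arcs, and $\eta_*$ may vanish on any part of the contact set.

We will use (A2) and (A3) in the following standard form.

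**Lemma 2.1.** *For $z,w\in L_2$, $\omega\in W_2^1$ and $\xi\in\mathbb R^{n_r}$ there is an $x\in X$ with*

$$
\dot y-Ay-Bu=z,\qquad Dy(1)=\xi,\qquad G_jx=w_j\text{ on }\Sigma_j,\qquad C_iy=\omega_i\text{ on }\Gamma_i, \tag{3}
$$

*and $\|x\|_X\lesssim\|z\|_2+\|w\|_2+\|\omega\|_{W^1_2}+|\xi|$.*

*Proof.* By (A1), the set of indices $j$ with $t\in\Sigma_j$ is locally constant on $U$. By continuity and compactness, (A2) persists with $\alpha/2$ for the sets $\Gamma_i'=\{\operatorname{dist}(\cdot,\Gamma_i)<\tau\}$ if $\tau$ is small. Choose smooth $\chi_i$ with compact support in $\Gamma_i'$ and $\chi_i=1$ on $\Gamma_i$. On each of the finitely many components $(t_0,t_1)$ of $\Gamma_i'$, prescribe

$$
C_iy=\chi_i\omega_i+(1-\chi_i)\,C_i(t_0)y(t_0).
$$

The time derivatives of these conditions, together with $G_jx=w_j$, are linear equations for $u(t)$ with a uniformly bounded right inverse. We insert their least norm solution into the differential equation and integrate forward. Gronwall's lemma gives the bound. Finally, (A3) corrects the terminal value. □

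## 3 The central path

Fix $K\in[1,\infty]$. For a continuous slack $s=h(y)>0$ define the envelope

$$
\tilde s_i(t)=\min_{\tau\in\Omega}\big(s_i(\tau)+K\epsilon|t-\tau|^{1/2}\big). \tag{4}
$$

This is McShane's formula [10]. For $K=\infty$ we set $\tilde s=s$ and $1/K=0$. A *central point* is a solution of

$$
F(v;\mu)=0,\qquad \eta\,\tilde s^{\,3}=\mu^2,\qquad s>0. \tag{5}
$$

For $K=\infty$ this corresponds to the pointwise barrier $\frac{\mu^2}{2}\sum_i\int s_i^{-2}$.

Clearly $\min s_i\le\tilde s_i\le s_i$ and $[\tilde s_i]\le K\epsilon$. If $s$ and $s^+=s+e$ are both positive, then

$$
|\tilde s_i^+-\tilde s_i-e_i|\le\frac{[e_i]}{K\epsilon}\max(\tilde s_i,\tilde s_i^+). \tag{6}
$$

Indeed, a minimizer $\tau$ in (4) satisfies $K\epsilon|t-\tau|^{1/2}\le\tilde s_i(t)$ and $\tilde s_i^+(t)\le\tilde s_i(t)+e_i(\tau)$. This gives one inequality, and exchanging $s$ and $s^+$ gives the other.

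With a radius $d_0\le1$ to be fixed in Theorem 3.5, define

$$
\operatorname{res}(v;\mu)=\max\Big(\frac{\|F(v;\mu)\|_\infty}{\epsilon},\ \Big\|\frac{\eta\tilde s^3}{\mu^2}-1\Big\|_\infty\Big),
$$

$$
\mathcal N(\mu)=\{v:\ \|v-v_*\|\le d_0,\ s>0,\ \operatorname{res}(v;\mu)\le\tfrac12\}.
$$

### 3.1 Linearization

From now on, $W$ denotes a diagonal matrix with entries $0\le W_i\in L_\infty$. We first study the principal part of the Newton system. Several state constraints lead to a coupled system, for which the componentwise maximum principle fails. The substitute below uses a function adapted to all coordinate subspaces, in the spirit of the convex sets used by Dupuis and Ishii [4] for the Skorokhod problem.

**Lemma 3.1.** *Let $M$ be a constant symmetric $n\times n$ matrix with spectrum in $[\Lambda^{-1},\Lambda]$. Let $I$ be a compact interval of length $\ell$, let $\zeta\in W^2_\infty(I)$, and put $L\zeta=-M\ddot\zeta+W\zeta$. The following hold with constants depending only on $n$ and $\Lambda$.*

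1. *If $\zeta|_{\partial I}=0$ and $L\zeta=Ww$, then $\|\zeta\|_\infty\lesssim\|w\|_\infty$.*
2. *If $\zeta|_{\partial I}=0$, then $\|\ddot\zeta\|_1\lesssim\|L\zeta\|_1$.*
3. *If $L\zeta=0$, then $|\dot\zeta|\lesssim\ell^{-1}\operatorname{osc}_I\zeta$ on the middle half of $I$.*

*Proof.* With Dirichlet conditions, $L$ is symmetric and coercive, hence invertible.

1. Assume $|w_i|\le1$. For $S\subset\{1,\dots,n\}$, let $P_S$ be the projector onto $\{\xi:\xi_i=0\text{ for }i\in S\}$ that is orthogonal for $|\xi|_M^2=\xi^\top M\xi$. Put

$$
\beta_0=0,\qquad \beta_{k+1}=\beta_k+\Lambda\big(2+\sqrt{\Lambda\beta_k}\big)^2 .
$$

Among all pairs $(S,t)$ maximizing $|P_S\zeta(t)|_M^2+\beta_{|S|}$, choose one with the largest $t$. Suppose $t$ is an interior point, and write $\xi=P_S\zeta(t)$ and $k=|S|$.

Comparison with the empty set gives $|\zeta(t)-\xi|_M^2\le\beta_k$, so $|\zeta_i(t)-\xi_i|\le\sqrt{\Lambda\beta_k}$. For $i\notin S$, comparison with $S\cup\{i\}$ gives

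$$
\beta_{k+1}-\beta_k\le|\xi-P_{S\cup\{i\}}\xi|_M^2\le\Lambda\xi_i^2 .
$$

Hence $|\zeta_i(t)|\ge2$, and $\zeta_i(t)$ has the sign of $\xi_i$. Almost everywhere near $t$ we therefore have

$$
\frac12\frac{d^2}{dt^2}|P_S\zeta|_M^2\ge(P_S\zeta)^\top M\ddot\zeta=\sum_{i\notin S}(P_S\zeta)_iW_i(\zeta_i-w_i)\ge0 .
$$

A convex function with an interior maximum is constant, which contradicts the choice of $t$. Thus $t\in\partial I$, the maximum equals $\beta_n$, and $|\zeta|_M^2\le\beta_n$ on $I$.

2. For $w\in L_\infty$ we have $\langle W\zeta,w\rangle=\langle L\zeta,L^{-1}Ww\rangle$. Part 1 yields $\|W\zeta\|_1\lesssim\|L\zeta\|_1$, and the claim follows.

3. We may assume $o=\max_i\operatorname{osc}_I\zeta_i>0$. If $\min|\zeta_i|\le o$, put $\xi_i=\zeta_i$. Otherwise obtain $\xi_i$ by shifting $\zeta_i$ towards zero until $\min|\xi_i|=o$. Then $|\xi_i|\le2o$ and $M\ddot\xi=\hat W\xi$, where $\hat W$ is again diagonal, bounded and nonnegative.

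Let $\chi$ be a cutoff function on $I$ that equals one on the middle half, with $|\dot\chi|\lesssim\ell^{-1}$ and $|\ddot\chi|\lesssim\ell^{-2}$. Testing with $\chi^2\xi$ gives $\|\chi\dot\xi\|_2\lesssim o\ell^{-1/2}$. Part 2 with the weight $\hat W$ now shows

$$
\|(\chi^2\xi)''\|_1\lesssim\|4\chi\dot\chi\dot\xi+(\chi^2)''\xi\|_1\lesssim o/\ell .
$$

This bounds $(\chi^2\xi)'$, which equals $\dot\zeta$ on the middle half. □

The exponent in (5) produces right hand sides of size $W_i^{3/4}$. For every $\ell>0$ we have

$$
W_i^{3/4}\le\ell^{1/2}W_i+\ell^{-3/2}. \tag{7}
$$

**Lemma 3.2.** *Let $N(t)$ be symmetric and Lipschitz continuous near $t_0$, with $N(t_0)$ positive definite. Let $J$ be a sufficiently short interval around $t_0$. For all $W$ and $\phi$ with $|\phi_i|\le mW_i^{3/4}$, the problem*

$$
-\ddot q+WNq=\phi,\qquad q|_{\partial J}=0
$$

*has a solution $q\in W^2_\infty(J)$ with $\|q\|_{C^{1/2}}\lesssim m$. The admissible length of $J$ and the constant depend only on $N$.*

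*Proof.* Let $m=1$. For constant $N$, Lemma 3.1 applies to $\zeta=Nq$ and $M=N^{-1}$. Split $\phi$ according to (7) and use parts 1 and 2. This shows that the Dirichlet solution on an interval of length $\ell$ is $\lesssim\ell^{1/2}$.

For variable $N$, write the equation as

$$
-\ddot q+WN(t_0)q=\phi+W(N(t_0)-N)q .
$$

By part 1 this defines a contraction in $L_\infty(J)$ if $J$ is short. Thus $q$ exists and $\|q\|_\infty\lesssim1$.

The Hölder bound follows by Campanato's comparison argument (cf. [5]). Extend $q,\phi$ to $\mathbb R$ by odd reflections and $W,N$ by even reflections. Let $o(\ell)$ be the largest oscillation of $q$ on an interval of length $\ell\le1$. On such an interval $I$, let $N_I$ be the value of $N$ at the midpoint. Split $q=q_0+q_1$, where $q_0$ solves the Dirichlet problem with coefficient $N_I$ and right hand side $\phi+W(N_I-N)q$. Then $\|q_0\|_\infty\lesssim\ell^{1/2}+\ell$, and part 3 applies to $N_Iq_1$. Hence there is a constant $\gamma$ with

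$$
o(\vartheta\ell)\le\gamma\vartheta\,o(\ell)+\gamma\ell^{1/2}\qquad\text{for }0<\vartheta\le\tfrac12 .
$$

Fix $\vartheta$ with $\gamma\vartheta^{1/2}\le1/2$. Iteration from $\ell=1$ bounds $\vartheta^{-k/2}o(\vartheta^k)$ uniformly in $k$, so $o(\ell)\lesssim\ell^{1/2}$. □

Both the error $v-v_*$ and the Newton correction will turn out to solve systems of the form

$$
\begin{bmatrix}F_0'(v_*)v\\ a\,Gx+b\,\nu\end{bmatrix}=z,\qquad \eta+W\zeta=\phi,\qquad \zeta=Cy+\omega. \tag{8}
$$

**Definition 3.3.** The functions $a,b$ are *admissible* if

- $0\le a_j,b_j\le2$ and $a_j+b_j\ge\frac12$,
- $b_j\ge\frac12$ off $\Sigma_j$, and $a_j\ge Rb_j$ on $\Sigma_j^+$,
- $(a_j,b_j)=(1,0)$ on $U\cap\Sigma_j$, and $(a_j,b_j)=(0,1)$ on $U\setminus\Sigma_j$.

The weight $W$ is *admissible* if $W_i\le1$ off $\Gamma_i$ and

$$
\sum_i\int_0^1(W_i-R\eta_{*i})(C_iy)^2\ge-\frac\alpha2\|y\|_{W^1_2}^2\quad\text{for all }y\in W_2^1 .
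$$

At distance $d$ from $v_*$, the derivatives $(\partial_a\psi,\partial_b\psi)$ equal $(0,1)+O(d+\epsilon)$ off $\Sigma_j$ and $(1,0)+O(d+\epsilon)$ on $\Sigma_j^+$. By (A1), these two sets cover $U$. For small $d+\epsilon$, the derivatives therefore become admissible after a change of size $O(d+\epsilon)$ on $U$. The same holds for their averages along the segment to $v_*$.

**Theorem 3.4.** *Let $v$ solve (8) with admissible $a,b,W$, and suppose*

$$
\|z\|_\infty\le m,\qquad\|\omega\|_{W^1_\infty}\le m,\qquad|\phi_i|\le mW_i^{3/4}.
$$

*Then for all $0<\ell\le1$ and all intervals $I\subset\Omega$ of length $\ell$,*

$$
\|y\|_{C^{1/2}}+\|\zeta\|_{C^{1/2}}+\|(u,\nu)\|_{L_\infty(\Omega\setminus U)}\lesssim m, \tag{9}
$$

$$
\|v\|\lesssim m\ell^{-1/2}+\min\big(\ell\|\eta^-\|_\infty,\ m\ell^{3/2}\|W\|_\infty\big), \tag{10}
$$

$$
\sup_I|\zeta_i|\lesssim m\ell^{1/2}+m\ell^{-1/2}\Big(\int_IW_i\Big)^{-1}. \tag{11}
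$$

*Proof.* We subtract from $\lambda$ the right hand side of the integrated adjoint equation. This changes $\lambda$ by at most $m$ and allows us to differentiate that equation. With new right hand sides of size $\lesssim m$ we obtain

$$
H_{ux}x+B^\top\lambda-(G^u)^\top\nu=z_1,\qquad aGx+b\nu=z_2, \tag{12}
$$

$$
\dot y-Ay-Bu=z_3,\qquad \dot\lambda+H_{yx}x+A^\top\lambda-(G^y)^\top\nu-C^\top\eta=z_4, \tag{13}
$$

together with $Dy(1)=z_5$ and $\lambda(1)=D^\top\kappa+(\kappa_*^\top r)''y(1)$. Let $p=\mathcal I\eta$. The main task is to prove

$$
\|y\|_{C^{1/2}}+\|\mathcal Ip\|_{C^{1/2}}+\|\lambda+C^\top p\|_\infty+|\kappa|\lesssim m. \tag{14}
$$

*Step 1: the equations (12) determine $(u,\nu)$ pointwise, with a uniformly bounded inverse.* It suffices to consider $y=\lambda=0$. By (A2), choose $\bar x=(\bar u,0)$ and $\bar\nu$ with

$$
G_j\bar x=\bar\nu_j=\frac{z_{2,j}}{a_j+b_j}\ \text{ on }\Sigma_j,\qquad \bar\nu_j=\frac{z_{2,j}-a_jG_j\bar x}{b_j}\ \text{ off }\Sigma_j. \tag{15}
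$$

Subtracting them reduces to the case $z_2=0$. In this case admissibility gives

$$
-\nu_jG_jx\ge R\,\mathbf 1_{\Sigma_j^+}(G_jx)^2,\qquad |\nu_j|\le4|G_jx|\ \text{ off }\Sigma_j. \tag{16}
$$

Multiplying the first equation of (12) by $u$ and using (A4) bounds $u$. Then (16) and (A2) bound $\nu$.

*Step 2: (14) holds if the hypothesis on $\phi$ is replaced by $\|\phi\|_\infty\lesssim m$.* Lemma 2.1 provides $\bar x\in X$ and $\bar\nu$ satisfying (15), the first equation of (13), $D\bar y(1)=z_5$, and $C_i\bar y=-\omega_i$ on $\Gamma_i$. The function $\bar\eta=\phi-W(C\bar y+\omega)$ is of size $\lesssim m$, because $W_i\le1$ off $\Gamma_i$. After subtracting $(\bar x,\bar\nu,\bar\eta)$, all data vanish except $z_1$ and $z_4$, whose $L_2$ norms are $\lesssim m$.

For every $\hat x\in X$, integration by parts now gives

$$
Q(x,\hat x)-\langle\lambda,\dot{\hat y}-A\hat y-B\hat u\rangle+\kappa^\top D\hat y(1)-\langle\nu,G\hat x\rangle-\langle\eta,C\hat y\rangle=\langle z_1,\hat u\rangle+\langle z_4,\hat y\rangle .
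$$

Take $\hat x=x$. By (16), $\eta=-WCy$, admissibility of $W$, and (A4), the left hand side is at least $\frac\alpha2\|x\|_X^2$. Thus $\|x\|_X\lesssim m$. This also bounds $\nu_j$ off $\Sigma_j$ and $\eta_i$ off $\Gamma_i$ in $L_2$. Next take for $\hat x$ the solutions of (3) with arbitrary data, which gives

$$
\|\lambda\|_2+|\kappa|+\|\nu\|_2+\|\eta\|_{(W_2^1)^*}\lesssim m .
$$

The same bounds hold for the variables before the subtraction. Since $\langle p,w\rangle=\langle\eta,\int_0^\cdot w\rangle$, we have $\|p\|_2\lesssim m$. By (13), the derivative of $\lambda+C^\top p$ does not contain $\eta$ and is $\lesssim m$ in $L_2$. Its value at $t=1$ is $\lesssim m$ as well. The embedding $W_2^1\subset C^{1/2}$ yields (14).

*Step 3: reduction to Step 2.* Eliminating $(u,\nu)$ from the homogeneous equations (12) and (13) gives, for $w=(y,\lambda)$,

$$
\dot w=\mathcal Aw+\mathcal C\eta,\qquad\mathcal C=\begin{bmatrix}0\\C^\top\end{bmatrix},
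$$

with bounded $\mathcal A$. The product $\mathcal A\mathcal C$ does not involve $H_{yy}$. By (A1), and since $\lambda_*$ is Lipschitz continuous, both $\mathcal A\mathcal C$ and $\dot{\mathcal C}$ are locally Lipschitz continuous on $U$. There the upper block of $\mathcal A\mathcal C$ is $-B\Pi B^\top C^\top$. Here $\Pi=E(E^\top H_{uu}E)^{-1}E^\top$, and the columns of $E$ form a basis of the common kernel of the rows $G^u_j$ with $t\in\Sigma_j$. Put $N=CB\Pi B^\top C^\top$.

Let $t_0\in\Gamma$ and $S=\{i:t_0\in\Gamma_i\}$. By (A2) and (A4), the submatrix $N_{SS}(t_0)$ is positive definite. Choose an open interval $J\ni t_0$ as in Lemma 3.2, with closure in $U$ and disjoint from $\Gamma_i$ for $i\notin S$. Let $q_S$ be the solution for $N_{SS},W_S,\phi_S$, and set the other components of $q$ to zero. For smooth $\chi$ with compact support in $J$, define

$$
\eta^0=-\chi\ddot q,\qquad w^0=-\chi\mathcal C\dot q+\mathcal Dq,\qquad \mathcal D=(\chi\mathcal C)'-\chi\mathcal A\mathcal C,
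$$

and determine $(u^0,\nu^0)$ from the homogeneous equations (12). Direct calculation shows

$$
\dot w^0-\mathcal Aw^0-\mathcal C\eta^0=(\dot{\mathcal D}-\mathcal A\mathcal D)q,\qquad Cy^0=\chi Nq,\qquad \mathcal I\eta^0=(\chi q)'-2\dot\chi q-\mathcal I(\ddot\chi q).
$$

By Lemma 3.2, this local solution satisfies (14) and leaves a residual $\lesssim m$ in (13). It does not affect the boundary conditions, and $\eta^0_i+W_iC_iy^0=\chi\phi_i$ for $i\in S$.

Cover $\Gamma$ by finitely many such intervals, with cutoff functions that sum to one on $\Gamma$. These choices do not depend on $a,b,W$. Subtract the local solutions from $v$. The remaining right hand side $\phi_i$ vanishes on $\Gamma_i$. Off $\Gamma_i$ it is $\lesssim m$, since $W_i\le1$ there. Step 2 applies to the remainder, and (14) follows.

*Step 4: pointwise bounds.* By (14) and Step 1,

$$
|u|+|\nu|+|\lambda|+|\dot y|\lesssim m+|p|\quad\text{a.e.}
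$$

Since $[\mathcal Ip]\lesssim m$, every interval of length $\ell$ contains a point with $|p_i|\lesssim m\ell^{-1/2}$. Off $\Gamma$ we have $|\eta|\lesssim m$, and every point of $\Omega\setminus U$ lies in an interval of fixed length that misses $\Gamma$. Thus $|p|\lesssim m$ on $\Omega\setminus U$, which proves (9).

As $0,1\notin U$, the interval $I$ lies in an interval $I'\subset\Omega$ of length at most $3\ell$ with $|p_i|\lesssim m\ell^{-1/2}$ at both ends. From $\dot p_i\le\|\eta^-\|_\infty$ we obtain the first alternative in (10). By (7),

$$
\Big|\int_{I'}W_i\zeta_i\Big|\le\Big|\int_{I'}\eta_i\Big|+\int_{I'}|\phi_i|\lesssim m\ell^{-1/2}+m\ell^{1/2}\int_{I'}W_i .
$$

Dividing by $\int_{I'}W_i$ and using $\operatorname{osc}_{I'}\zeta_i\lesssim m\ell^{1/2}$ gives (11). Finally, (7) and (11) imply $\int_I|\eta_i|\lesssim m\ell^{-1/2}+m\ell^{1/2}\int_IW_i$. This bounds the variation of $p_i$ on $I$ and gives the second alternative in (10). □

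### 3.2 Convergence

We now estimate the error on the whole neighborhood $\mathcal N(\mu)$. The exponent $2/3$ arises by interpolation, as in the stability estimates of [3].

**Theorem 3.5.** *There are $d_0,\bar\mu>0$ and $K_0<\infty$ such that for $K\in[K_0,\infty]$ and $0<\mu\le\bar\mu$, every $v\in\mathcal N(\mu)$ satisfies*

$$
\|y-y_*\|_{C^{1/2}}\lesssim\epsilon,\qquad\|v-v_*\|\lesssim\epsilon^{2/3},\qquad\tilde s\gtrsim\epsilon^{4/3},\qquad0<\eta\lesssim1. \tag{17}
$$

*Proof.* Let $d=\|v-v_*\|$ and $\zeta=s-s_*$. For small $d_0$ there is a fixed $\tau_0>0$ such that $s_i\ge\delta/2$ within distance $\tau_0$ of $\Omega\setminus\Gamma_i$. For large $K_0$ and small $\bar\mu$ this gives

$$
\tilde s_i\ge\min(\delta/2,K\epsilon\sqrt{\tau_0})\ge2\epsilon\quad\text{off }\Gamma_i. \tag{18}
$$

We show that $v-v_*$ solves a system (8). Take for $a,b$ the averaged derivatives of $\psi$, modified on $U$ as described after Definition 3.3. Taylor expansion and $\|F(v_*;\mu)\|_\infty\lesssim\epsilon$ give $\|z\|_\infty\lesssim\epsilon+d^2$. Likewise, $\omega=\zeta-C(y-y_*)$ satisfies $\|\omega\|_{W^1_\infty}\lesssim d^2$. Define

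$$
W_i=\frac{\eta_{*i}}{s_i}+\frac{\eta_i}{\max(\tilde s_i,-\zeta_i)},\qquad \phi_i=\eta_i\Big(1+\frac{\zeta_i}{\max(\tilde s_i,-\zeta_i)}\Big).
$$

Since $\eta_*\zeta=\eta_*s$, we have $\eta-\eta_*+W\zeta=\phi$. Where $\eta_{*i}>0$, we have $s_i=\zeta_i\le1/R$ for small $d_0$. Thus $W_i\ge R\eta_{*i}$. Together with (18) and $\eta\le\frac32\epsilon^4/\tilde s^3$, this shows that $W$ is admissible.

If $\zeta_i\le-\tilde s_i$, then $\phi_i=0$. Otherwise,

$$
\eta_i=(\eta_i\tilde s_i^3)^{1/4}(\eta_i/\tilde s_i)^{3/4}\le2\epsilon W_i^{3/4}.
$$

Moreover, a minimizer $\tau$ in (4) gives

$$
\zeta_i(t)\le s_i(\tau)+[\zeta]\,|t-\tau|^{1/2}\le\Big(1+\frac{[\zeta]}{K\epsilon}\Big)\tilde s_i(t).
$$

In both cases, $|\phi_i|\le(4\epsilon+2[\zeta]/K)W_i^{3/4}$.

Hence Theorem 3.4 applies with $m=\text{const}\,(\epsilon+d^2)+2[\zeta]/K$. By (9), the last term can be absorbed if $K_0$ is large, so $m\lesssim\epsilon+d^2$. Since $\eta-\eta_*\ge-\|\eta_*\|_\infty$, estimate (10) with $\ell=(\epsilon+d^2)^{2/3}$ gives $d\lesssim\epsilon^{2/3}+d^{4/3}$. For small $d_0$ we conclude $d\lesssim\epsilon^{2/3}$ and $m\lesssim\epsilon$. This proves the first two claims.

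Let $\beta=s_i(t_0)$ be the minimum of $s_i$, and assume $\beta\le\epsilon^{4/3}$. Then $t_0\in\Gamma_i$ by (18). Since $\|\dot\zeta\|_\infty\lesssim\epsilon^{2/3}$, minimality forces $|\dot s_{*i}(t_0)|\lesssim\epsilon^{2/3}$. As $\dot s_*$ is Lipschitz continuous on $U$, we get $|\dot s_i|\lesssim\epsilon^{2/3}$ for $|t-t_0|\le\epsilon^{2/3}$. Therefore $\tilde s_i\le s_i\lesssim\beta$ on $I=[t_0,t_0+\beta\epsilon^{-2/3}]$, and

$$
\beta\epsilon^{-2/3}\,\frac{\epsilon^4}{\beta^3}\lesssim\int_I\eta_i\le|I|\,\|\eta_*\|_\infty+2d\lesssim\epsilon^{2/3}.
$$

Thus $\tilde s_i\ge\beta\gtrsim\epsilon^{4/3}$, which also bounds $\eta$. □

In the remainder we may enlarge $K_0$ and decrease $d_0$ and $\bar\mu$ finitely many times. We always assume $K\ge K_0$.

### 3.3 Existence

The corrector is Newton's method for (5), with the derivative of the envelope replaced by the identity:

$$
\partial_vF(v;\mu)\Delta v=-F(v;\mu),\qquad \tilde s^3\Delta\eta+3\eta\tilde s^2\,h'(y)\Delta y=\mu^2-\eta\tilde s^3. \tag{19}
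$$

The envelope enters only through the coefficients, so (19) is an ordinary linear boundary value problem.

**Lemma 3.6.** *There is a constant $\rho_0\in(0,\frac12]$ with the following property. Let $\mu\le\bar\mu$, $v\in\mathcal N(\mu)$, and $\rho=\operatorname{res}(v;\mu)$. Then (19) has a unique solution $\Delta v$. It satisfies (9)–(11) with*

$$
W_i=3\eta_i/\tilde s_i,\qquad\zeta=h'(y)\Delta y,\qquad m=2\rho\epsilon .
$$

*If $\Theta\ge1$ is such that*

$$
|\zeta_i|\le\Theta\rho\,\tilde s_i\quad\text{for all }i \tag{20}
$$

*and $\rho\le\rho_0\Theta^{-2}$, then $v+\Delta v\in\mathcal N(\mu)$ and $\operatorname{res}(v+\Delta v;\mu)\le\rho/2$.*

*Proof.* We have

$$
(\epsilon/\tilde s_i)^4\le W_i\le5(\epsilon/\tilde s_i)^4\lesssim\epsilon^{-4/3}. \tag{21}
$$

By (18), $W_i\le1$ off $\Gamma_i$. Distinguishing the cases $\tilde s_i\le3/R$ and $\tilde s_i>3/R$ gives $W_i\ge R\eta_i-\text{const}\,\mu^2$. Integration by parts and (17) give

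$$
\Big|\int_0^1(\eta_i-\eta_{*i})(C_i\hat y)^2\Big|\lesssim\epsilon^{2/3}\|\hat y\|_{W^1_2}^2 .
$$

Hence $W$ is admissible for small $\bar\mu$.

The second equation of (19) reads $\Delta\eta+W\zeta=\phi$ with $\phi=\mu^2/\tilde s^3-\eta$, and $|\phi_i|\le\rho\epsilon W_i^{3/4}$ by (21). We replace $F_0'(v)$ by $F_0'(v_*)$, $h'(y)$ by $C$, and the derivatives of $\psi$ by admissible ones, moving the differences into $z$ and $\omega$. By (17), any solution of (19) then solves (8) with

$$
m=\rho\epsilon+\text{const}\,\epsilon^{2/3}\|\Delta v\| .
$$

Estimate (10) with $\ell=\epsilon^{2/3}$ and (21) give $\|\Delta v\|\lesssim m\epsilon^{-1/3}$. For small $\bar\mu$ it follows that

$$
m\le2\rho\epsilon,\qquad\|\Delta v\|\lesssim\rho\epsilon^{2/3}. \tag{22}
$$

The same argument shows that the homogeneous system has only the zero solution. By Step 1 in the proof of Theorem 3.4 and a perturbation of size $O(\epsilon^{2/3})$, we can eliminate $\Delta u$ and $\Delta\nu$. After also eliminating $\Delta\eta$, we are left with a linear boundary value problem with bounded coefficients and as many boundary conditions as free parameters. Uniqueness therefore implies existence.

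Next we estimate the new residual. The Taylor remainders of $F_0$, and of $\psi$ on $U$, are $\lesssim\|\Delta v\|^2\lesssim\rho^2\epsilon^{4/3}$. Off $U$, the remainder of $\psi$ is $\lesssim\epsilon^{-1}m^2$ by (9). Thus

$$
\|F(v+\Delta v;\mu)\|_\infty\lesssim\rho^2\epsilon .
$$

Let $s^+=h(y+\Delta y)=s+e$. Since $e=\int_0^1h'(y+\tau\Delta y)\,d\tau\,\Delta y$, estimates (9) and (17) give

$$
[e]\lesssim\rho\epsilon,\qquad|e_i-\zeta_i|\lesssim\rho^2\epsilon^2\lesssim\rho^2\tilde s_i .
$$

For small $\rho_0$, (20) implies $|e_i|\le s_i/2$. Hence $s^+>0$ and $\tilde s^+\le2\tilde s$. Now (6) yields

$$
\frac{\tilde s^+}{\tilde s}=1+\frac{\zeta}{\tilde s}+O\Big(\frac\rho K+\rho^2\Big).
$$

On the other hand, (19) states that $\eta\tilde s^3(1+\Delta\eta/\eta+3\zeta/\tilde s)=\mu^2$. In particular, $|\Delta\eta_i|\le5\Theta\rho\,\eta_i$. Expanding the product $(\eta+\Delta\eta)(\tilde s^+)^3$, we arrive at

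$$
\operatorname{res}(v+\Delta v;\mu)\lesssim\Big(\frac1K+\Theta^2\rho\Big)\rho .
$$

For large $K_0$ and small $\rho_0$, the new residual is at most $\rho/2$. Finally, (17) and (22) give $\|v+\Delta v-v_*\|\le d_0$ for small $\bar\mu$. □

By (9) and (17), condition (20) always holds with $\Theta=\text{const}\,\epsilon^{-1/3}$. This crude value suffices for existence.

**Theorem 3.7.** *For every $0<\mu\le\bar\mu$, the set $\mathcal N(\mu)$ contains a central point.*

*Proof.* Fix $\mu$. Suppose a point of $\mathcal N(\mu)$ has residual at most $\rho_0\Theta^{-2}$, with the crude $\Theta$. Then repeated corrections halve the residual. The corrections are summable in the complete norm $\|v\|+\|\eta\|_\infty$, and by (17) the limit has positive slack. It is therefore a central point.

We find such a starting point by a homotopy. For $\theta=(\theta_1,\theta_2)$ on the polygon from $(0,0)$ via $(1,0)$ to $(1,1)$, replace $f$ and $h$ by

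$$
f+\theta_1\sum_i\eta_{*i}(t)\Big(\frac R2h_i(y)^2-h_i(y)\Big)\qquad\text{and}\qquad h+\theta_2 .
$$

Replacing $\eta_*$ by $(1-\theta_1)\eta_*$ in $v_*$ gives a Kuhn-Tucker point $v_*^\theta$ of this problem. The Hessian $H_{yy}$ increases by $\theta_1RC^\top\operatorname{diag}(\eta_*)C$, so the expressions in (A4) are unchanged.

We keep the original sets $\Gamma_i$ and $U$. About $\Gamma_i$, the preceding proofs use only closedness, (A1)–(A3), and $s_{*i}>\delta$ off $\Gamma_i$. The new explicit time dependence enters only $H_y$ and $H_{yy}$, for which no continuity in $t$ was needed. Hence Theorem 3.5 and Lemma 3.6 hold uniformly in $\theta$.

For $\theta=(1,1)$ the slack at $v_*^\theta$ is at least one. Replace the multiplier $\eta=0$ by $\mu^2/\tilde s^3\le\mu^2$, and let $z^0$ be the value of $F$ at the resulting point $v^0$. Then $\|z^0\|_\infty\lesssim\epsilon$. Along the homotopy we use $F-\theta_2z^0$ in place of $F$. This only adds $O(\epsilon)$ to $z$ in the proof of Theorem 3.5 and does not affect the proof of Lemma 3.6.

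Now $v^0$ is a central point for $\theta=(1,1)$. By (17), a central point in the neighborhood for $\theta$ lies in the neighborhood for any nearby $\theta'$, with residual at most $\gamma(\mu)|\theta-\theta'|$. Both $\gamma(\mu)$ and the admissible distance $|\theta-\theta'|$ are independent of $\theta$. By the first paragraph, finitely many steps lead to $\theta=(0,0)$. □

## 4 A short-step pathfollowing method

The method alternates a fixed reduction of $\mu$ with a single correction.

**Algorithm 4.1.**

> *choose $K$, $\sigma<1$, $\mu_0>0$, and a central point $v_0$ for $\mu_0$*
> for $k=0,1,2,\dots$
>   set $\mu_{k+1}=\sigma\mu_k$
>   evaluate the envelope (4) of $h(y_k)$ with $\epsilon=\sqrt{\mu_{k+1}}$
>   solve (19) at $(v_k;\mu_{k+1})$ and set $v_{k+1}=v_k+\Delta v$

A fixed $\sigma$ requires (20) with $\Theta$ independent of $\mu$. For finite $K$ the envelope provides this. For $K=\infty$ we use the following nondegeneracy condition.

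**(A5)** There is an $\alpha'>0$ such that every nonempty contact set $\Gamma_i^0=\{s_{*i}=0\}$ satisfies

$$
s_{*i}(t)\ge\alpha'\operatorname{dist}(t,\Gamma_i^0)^2\quad(t\in\Omega),\qquad\int_{t_0-\ell}^{t_0+\ell}\eta_{*i}\ge\alpha'\ell\quad(t_0\in\Gamma_i^0,\ 0<\ell\le\alpha').
$$

**Lemma 4.2.** *In Lemma 3.6, condition (20) holds with $\Theta=\text{const}\,K^3$ if $K<\infty$. It holds with $\Theta=\text{const}$ if $K=\infty$ and (A5) is satisfied.*

*Proof.* Let $K<\infty$ and $\beta=\tilde s_i(t)$. If $\beta\ge K\epsilon$, the claim follows from (9). Otherwise choose an interval $I\subset\Omega$ of length $\ell=(\beta/(2K\epsilon))^2$ containing $t$. Since $[\tilde s_i]\le K\epsilon$, we have $\tilde s_i\le\frac32\beta$ on $I$. Thus $\int_IW_i\gtrsim\ell(\epsilon/\beta)^4$ by (21), and (11) gives

$$
|\zeta_i(t)|\lesssim\rho\epsilon\big(\ell^{1/2}+\ell^{-3/2}(\beta/\epsilon)^4\big)\lesssim K^3\rho\beta .
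$$

Now let $K=\infty$ and assume (A5). If $\Gamma_i^0$ is empty, then $s_i\gtrsim1$ for small $\bar\mu$, and (9) suffices. Otherwise let $t_0\in\Gamma_i^0$ be nearest to $t$, and put $\tau=|t-t_0|$. Take $I=[t_0-\ell,t_0+\ell]$ with $\ell=\gamma\epsilon^{2/3}$. For a large constant $\gamma$, (A5) and (17) give $\int_I\eta_i\ge\alpha'\ell/2$.

Since $W_i\ge(\eta_i/\epsilon)^{4/3}$, Jensen's inequality yields $\int_IW_i\gtrsim\epsilon^{-2/3}$. By (11), $|\zeta_i(t_0)|\lesssim\rho\epsilon^{4/3}$, and then by (9),

$$
|\zeta_i(t)|\lesssim\rho\big(\epsilon^{4/3}+\epsilon\sqrt\tau\big).
$$

From $s_i(t_0)>0=s_{*i}(t_0)$ and (17) we obtain

$$
s_i(t)\ge\alpha'\tau^2-\text{const}\,\epsilon\sqrt\tau,\qquad s_i(t)\gtrsim\epsilon^{4/3}.
$$

Use the first bound if $\tau$ exceeds a large multiple of $\epsilon^{2/3}$, and the second one otherwise. This gives $s_i(t)\gtrsim\epsilon^{4/3}+\epsilon\sqrt\tau$. □

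**Theorem 4.3.** *Let $v_*$ be a Kuhn-Tucker point of (1) with bounded multipliers that satisfies (A1)–(A4). Let $K_0\le K<\infty$, or let $K=\infty$ and assume (A5) in addition. Then there is a $\sigma_0<1$ such that the following holds for all $\sigma\in[\sigma_0,1)$ and $0<\mu_0\le\bar\mu$.*

*A central point $v_0\in\mathcal N(\mu_0)$ exists. Started from any such point, Algorithm 4.1 is well defined and $v_k\in\mathcal N(\mu_k)$ for all $k$. In particular, $h(y_k)>0$ on $\Omega$, the multipliers $\eta_k$ are positive and uniformly bounded, and the iterates converge linearly:*

$$
\|y_k-y_*\|_{C^{1/2}}\lesssim\mu_0^{1/2}\sigma^{k/2},\qquad\|v_k-v_*\|\lesssim\mu_0^{1/3}\sigma^{k/3}.
$$

*Proof.* The starting point exists by Theorem 3.7. Take $\Theta$ from Lemma 4.2 and define

$$
\rho_*=\rho_0\Theta^{-2},\qquad\sigma_0=(1+\rho_*/4)^{-1/2}.
$$

Let $v\in\mathcal N(\mu)$. Passing from $\mu$ to $\sigma\mu$ changes each component of $F$ by at most $\sqrt2(1-\sqrt\sigma)\epsilon$. It multiplies $\tilde s$ pointwise by a factor in $[\sqrt\sigma,1]$, and hence $\eta\tilde s^3/\mu^2$ by a factor in $[1,\sigma^{-2}]$. Therefore

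$$
\operatorname{res}(v;\sigma\mu)\le\operatorname{res}(v;\mu)+2(\sigma^{-2}-1)\le\operatorname{res}(v;\mu)+\rho_*/2 .
$$

Suppose that $v_k\in\mathcal N(\mu_k)$ and $\operatorname{res}(v_k;\mu_k)\le\rho_*/2$, as is the case for $k=0$. Then $v_k\in\mathcal N(\mu_{k+1})$ with residual at most $\rho_*$. Lemmas 3.6 and 4.2 give $v_{k+1}\in\mathcal N(\mu_{k+1})$ with residual at most $\rho_*/2$. By induction this holds for all $k$, and Theorem 3.5 yields the estimates. □

The differential equation and the mixed constraints hold along the iteration up to $O(\sqrt{\mu_k})$. Without state constraints, (10) with $\ell=1$ gives $\|v_k-v_*\|\lesssim\sqrt{\mu_k}$, which is the rate of [16]. As in [16], $\mu_0$ need not be small if the path is regular.

**Corollary 4.4.** *Assume (A1)–(A4). Let $v(\mu)$, $0<\mu\le\mu_0$, be central points for $K=\infty$ that depend continuously on $\mu$ in the norm $\|v\|+\|\eta\|_\infty$. Suppose that the linear operator in (19) is boundedly invertible in this norm at each $v(\mu)$, and that $\|v(\mu)-v_*\|\to0$ as $\mu\to0$. Then for every sufficiently large finite $K$ there is a $\sigma<1$ such that Algorithm 4.1, started at $v(\mu_0)$, converges linearly to $v_*$.*

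*Proof.* Fix $\mu'<\min(\bar\mu,\mu_0)$ with $\|v(\mu')-v_*\|<d_0$. The part of the curve with $\mu\ge\mu'$ is compact. For large $K$ we have $[h_i(y)]\le K\sqrt{\mu'}$ in a neighborhood of it, and thus $\tilde s=s$. There (19) is the exact Newton step for a mapping with Lipschitz continuous derivative and uniformly bounded inverse derivative.

As long as $\mu_{k+1}\ge\mu'$, the distances $e_k$ between $v_k$ and $v(\mu_k)$ therefore satisfy $e_{k+1}\le\gamma(e_k+\varepsilon_\sigma)^2$. Here $\varepsilon_\sigma$ bounds the distance between $v(\mu)$ and $v(\sigma\mu)$ and tends to zero as $\sigma\to1$. For $\sigma$ near one we get $e_k\le\varepsilon_\sigma$. The last iterate with $\mu_k\ge\mu'$ then has $\mu_k\le\bar\mu$, lies in $\mathcal N(\mu_k)$, and has residual at most $\rho_*/2$. From there on, the induction in the proof of Theorem 4.3 applies. □

Finally, we show that Theorem 4.3 becomes false if both the envelope and (A5) are omitted.

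**Proposition 4.5.** *There is a problem with smooth data satisfying (A1)–(A4) such that, for $K=\infty$ and any $\sigma<1$ and $\mu_0>0$, Algorithm 4.1 does not produce a sequence with $v_k\in\mathcal N(\mu_k)$ for all large $k$.*

*Proof.* Choose disjoint intervals $[t_n-2\ell_n,t_n+2\ell_n]\subset(\frac14,\frac34)$ for $n\ge2$. Let $\varphi_n$ be smooth with values in $[0,1]$ and support in $(-2,2)$, equal to one for $\frac1n\le|\tau|\le1$ and to zero for $|\tau|\le\frac1{2n}$. Let $w_n\ge0$ be smooth with integral one and support in $|\tau|\le\frac1{2n}$. Let $\varphi_0\ge0$ be smooth, zero on $[\frac14,\frac34]$, and positive at $0$ and $1$. If $a_n>0$ decreases fast enough, then $a_n/\sqrt{\ell_n}\to0$, and the functions

$$
\varphi(t)=\varphi_0(t)+\sum_na_n\varphi_n\Big(\frac{t-t_n}{\ell_n}\Big),\qquad w(t)=\sum_n\frac{a_n}{\ell_n^2}\,w_n\Big(\frac{t-t_n}{\ell_n}\Big)
$$

are smooth. Consider

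$$
\min\int_0^1\tfrac12u^2+w(y_2)y_1\,dt\quad\text{subject to}\quad\dot y=(u,1),\quad y(0)=0,\quad y_1+\varphi(y_2)\ge0 .
$$

The point $u_*=0$, $y_*=(0,t)$, $\lambda_*=0$, $\eta_*=w$ is a Kuhn-Tucker point. It satisfies (A1)–(A4), since $CB=1$ and $Q(x,x)=\|u\|_2^2$ along the linearized dynamics.

Suppose $v_k\in\mathcal N(\mu_k)$ for all large $k$, and consider only such iterates. The corrector preserves the equations

$$
y_2=t,\qquad-\ddot y_1=\eta-w,\qquad y_1(0)=\dot y_1(1)=0 .
$$

Where $y_1<0$, we have $\varphi>0$ and $w=0$, so $y_1$ is concave there. The boundary conditions then force $y_1\ge0$. Moreover, (19) gives $\Delta\eta/\eta+3\Delta y_1/s\le1$, and positivity of the next slack gives $\Delta y_1>-s$. Hence

$$
\eta_{k+1}\le5\eta_k. \tag{23}
$$

On $[-1,1]$ introduce the scaled quantities

$$
Y(\tau)=\frac{y_1(t_n+\ell_n\tau)}{a_n},\qquad\hat\eta(\tau)=\frac{\ell_n^2\,\eta(t_n+\ell_n\tau)}{a_n},\qquad\hat\epsilon=\frac{\epsilon\sqrt{\ell_n}}{a_n}.
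$$

By the definition of $\mathcal N(\mu)$ and (17), they satisfy

$$
-Y''=\hat\eta-w_n,\qquad\tfrac12\hat\epsilon^4\le\hat\eta\,(Y+\varphi_n)^3\le\tfrac32\hat\epsilon^4,\qquad[Y]\lesssim\hat\epsilon .
$$

First let $\hat\epsilon\ge8$. Let $Y_0$ solve $-Y_0''=w_n$ with $Y_0(\pm1)=0$. Then $0\le Y_0\le\frac12$, and $Y+Y_0$ is concave and nonnegative. If $Y(\tau)\le1$ for some $|\tau|\le\frac12$, concavity gives $Y+Y_0\le6$ on $[-1,1]$. This implies $\hat\eta\ge8^4/(2\cdot7^3)>4$ and thus $(Y+Y_0)(\tau)>2(1-\tau^2)\ge\frac32$, a contradiction. Consequently, $\hat\eta\le\frac32\hat\epsilon^4$ on $[-\frac12,\frac12]$.

Next let $\hat\epsilon$ be small. Each of the intervals $[-1,-\frac12]$ and $[\frac12,1]$ contains a point with $|Y'|\lesssim\hat\epsilon$, so $\int_{-1}^1\hat\eta\ge1-\text{const}\,\hat\epsilon$. For $|\tau|\ge\frac1n$ we have $\hat\eta\le\frac32\hat\epsilon^4$. Hence there is an $\epsilon_->0$, independent of $n$, such that $\hat\epsilon\le\epsilon_-$ implies $\operatorname{ess\,sup}_{|\tau|\le1/n}\hat\eta\ge n/4$.

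For large $n$, consider the last iterate with $\hat\epsilon\ge8$. It satisfies $\hat\eta\le\frac32\,8^4\sigma^{-2}$ on $[-\frac12,\frac12]$. After a number of further steps that is bounded independently of $n$, we have $\hat\epsilon\le\epsilon_-$. For $n\to\infty$ this contradicts (23). □

## References

[1] W. Alt and K. Malanowski. The Lagrange-Newton method for state constrained optimal control problems. *Comput. Optim. Appl.*, 4:217–239, 1995.

[2] B. Azmi and A. De Marchi. Interior-point proximal methods for nonsmooth optimization in Hilbert spaces with cone-ordered constraints. arXiv:2609.13813, 2026.

[3] A.L. Dontchev and W.W. Hager. Lipschitzian stability for state constrained nonlinear optimal control. *SIAM J. Control Optim.*, 36:698–718, 1998.

[4] P. Dupuis and H. Ishii. On Lipschitz continuity of the solution mapping to the Skorokhod problem, with applications. *Stochastics Stochastics Rep.*, 35:31–62, 1991.

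[5] M. Giaquinta. *Multiple Integrals in the Calculus of Variations and Nonlinear Elliptic Systems*. Princeton University Press, 1983.

[6] W.W. Hager. Lipschitz continuity for constrained processes. *SIAM J. Control Optim.*, 17:321–338, 1979.

[7] A. Hermant. Stability analysis of optimal control problems with a second-order state constraint. *SIAM J. Optim.*, 20:104–129, 2009.

[8] F. Kruse and M. Ulbrich. A self-concordant interior point approach for optimal control with state constraints. *SIAM J. Optim.*, 25:770–806, 2015.

[9] P. Malisani. Interior point methods in optimal control. arXiv:2309.01425, 2023.

[10] E.J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40:837–842, 1934.

[11] U. Prüfert, F. Tröltzsch, and M. Weiser. The convergence of an interior point method for an elliptic control problem with mixed control-state constraints. *Comput. Optim. Appl.*, 39:183–218, 2008.

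[12] A. Schiela. Barrier methods for optimal control problems with state constraints. *SIAM J. Optim.*, 20:1002–1031, 2009.

[13] A. Schiela. An interior point method in function space for the efficient solution of state constrained optimal control problems. *Math. Program.*, 138:83–114, 2013.

[14] A. Schiela and M. Weiser. Superlinear convergence of the control reduced interior point method for PDE constrained optimization. *Comput. Optim. Appl.*, 39:369–393, 2008.

[15] M. Ulbrich and S. Ulbrich. Primal-dual interior-point methods for PDE-constrained optimization. *Math. Program.*, 117:435–485, 2009.

[16] M. Weiser. Interior point methods in function space. ZIB-Report 03-35, 2003; *SIAM J. Control Optim.*, 44:1766–1786, 2005. Theorem numbers refer to the report.
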